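# Fundamental Limits of Data-driven Estimator Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator synthesized from noisy data must work for every system consistent with the data. We study the smallest $\ell_2$-gain that any causal estimator can guarantee. The linear plant may be unstable and may depend on its unknown parameters in any affine way, but it must satisfy the usual rank condition on the unit circle. For state estimation, we show that pairs of systems decide the problem. A finite gain exists if the gain forced by pairs is bounded on a neighborhood of the compact consistent set, and only if it is bounded on the set itself. As the set shrinks around the true parameter, the two gains have the same limit. If whole rows of the model are unknown, and detectability and stabilizability conditions hold, one $\mathcal H_\infty$ interpolation problem gives this limit for any estimated signal. If such a plant is not asymptotically stable, the limit can exceed the model-based optimum or be infinite, and linear estimators gain nothing from the data.

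## I. Introduction

Data-driven methods replace the plant model by the set of all models that explain the measurements, and they ask for guarantees on this entire set [3], [4]. With instantaneous noise, each noise sample is bounded individually, so additional samples can only make the set smaller. For exciting data and tight noise bounds, its diameter tends to zero [5], [6]. However, as long as the noise stays strictly inside its bound, every finite data set leaves a neighborhood of the true system unresolved.

Brändle and Allgöwer [1], [2] enclose the consistent set by quadratic matrix inequalities and compute a linear time-invariant (LTI) estimator with a guaranteed $\mathcal H_\infty$-norm. In [1], they observe that the guarantee is suboptimal and attribute this to the S-lemma. The benchmark itself remains open. Which gain can be guaranteed if neither the certificate nor the estimator is restricted, and does it approach the model-based optimum as the data improve?

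Nonlinear estimators have mostly been studied under other criteria. Moving horizon estimation from noisy data admits bounds on the expected error [7], and online least squares admits regret bounds for predicting marginally stable systems [8]. For explosive autoregressions, least-squares predictors are known to retain an excess error [9].

The closest work is minimax adaptive estimation [10], [11]. It treats finitely many models and the error at a single time, and [10] names $\ell_2$-gains and infinite model sets as future work. The bounds in [11] are built from pairs of models, but the upper and lower bounds differ in general. Arguments with pairs are also classical in statistics [12] and in nonlinear detectability [13].

In this work, we treat a continuum of models and the $\ell_2$-gain over an unbounded horizon. Under the rank condition of Assumption 1, we prove the following.

- For state estimation with any affine structure, including any pattern of known entries, the lower bound from pairs is asymptotically exact. For compact consistent sets, it also decides whether a finite gain exists, up to boundary cases (Theorem 1).
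- For unknown rows, under Assumption 2, the limiting gain is the model-based $\mathcal H_\infty$ optimum with one additional constraint. The estimator must interpolate an unknown-input observer at every pole on or outside the unit circle (Theorem 2). This gives an eigenvalue test for informativity (Corollary 1).
- If such a pole exists in the latter setting, the best guarantee of linear estimators, even time-varying ones, is the same as without any data (Theorem 3).

*Notation:* We write $|\cdot|$ for the Euclidean and the spectral norm, and $\|f\|_k^2=\sum_{j=0}^k|f_j|^2$. The space $\ell_2^-$ contains the square-summable signals on $k\le0$ and has norm $\|\cdot\|$. Transfer matrices are functions of the delay $q$. Thus, $\mathcal H_\infty$ consists of the bounded analytic matrices on $|q|<1$ with real Taylor coefficients, and $\mathcal{RH}_\infty$ of the rational ones. They act by convolution on $\ell_2^-$ and on signals starting at $k=0$. The constant $c$ may change from line to line and never depends on the signals or the time.

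## II. Estimation over the Consistent Set

We consider the plant

$$
\begin{bmatrix}x_{k+1}\\ y_k\end{bmatrix}=M(\theta)\begin{bmatrix}x_k\\ w_k\end{bmatrix},\qquad M(\theta)=\begin{bmatrix}A&B\\ C&D\end{bmatrix},\qquad z_k=C_zx_k+D_zw_k \tag{1}
$$

with state $x_k\in\mathbb R^n$, disturbance $w$, measurement $y$, and signal $z$ to be estimated. The matrices $C_z,D_z$ are known. The map $M$ is known and affine in the finite-dimensional parameter $\theta$, and $\dot M$ denotes its linear part.

As in [1], an offline experiment provides samples $Y_i=M(\theta_{\rm tr})X_i+W_i$ with $W_i\in\mathcal W$. Together with a prior $\Sigma_0$, they define

$$
\Sigma_N=\{\theta\in\Sigma_0\mid Y_i-M(\theta)X_i\in\mathcal W,\ i=1,\dots,N\}.
$$

If all $W_i$ are interior to $\mathcal W$ and $\theta_{\rm tr}$ is interior to $\Sigma_0$, then $\theta_{\rm tr}$ is interior to $\Sigma_N$. We say that the sets $\Sigma_N$ *shrink to* $\theta_{\rm tr}$ if $\theta_{\rm tr}$ is interior to each of them and their diameters tend to zero. No other property of the noise model is used.

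Online, only $y$ is measured. An estimator is any sequence of maps $(y_0,\dots,y_k)\mapsto\hat z_k$. The *optimal gain* $\gamma(\Sigma)$ is the infimum of all $\gamma$ for which some estimator and some $\beta$ satisfy

$$
\|z-\hat z\|_k\le\gamma\|w\|_k+\beta|x_0|\qquad\text{for all }\theta\in\Sigma,\ x_0,\ w,\ k, \tag{2}
$$

with $\inf\emptyset=\infty$. Restricting the maps to be linear defines $\gamma_{\rm lin}(\Sigma)$. The guarantees in [1] are upper bounds on $\gamma_{\rm lin}(\Sigma_N)$.

### A. Pairs of Systems

A *past trajectory* is a solution of (1) in $\ell_2^-$. The *pair gain* $g(\Sigma)$ is the infimum of all $g\ge0$ such that

$$
\|z-z'\|^2\le2g^2\left(\|w\|^2+\|w'\|^2\right)
$$

for any two past trajectories of plants $\theta,\theta'\in\Sigma$ with $y=y'$. For each pair, this is a linear-quadratic condition on an LTI system of order $2n$, and it involves no estimator. We write $g_x$ for the pair gain with $z=x$. If $g_x$ is finite, so is $g$.

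**Assumption 1.** The matrix $\begin{bmatrix}A-\lambda I&B\\ C&D\end{bmatrix}$ has full row rank for all $|\lambda|=1$.

We call $\theta$ *regular* if it satisfies this standard condition of $\mathcal H_\infty$ filtering. Regular parameters form an open set.

We also need signals that satisfy (1) only approximately. Given $x_0,\dots,x_{k+1}$ and $w,y$ on $[0,k]$, their *defect* for the plant $\theta$ is $\nu_j=[x_{j+1};y_j]-M(\theta)[x_j;w_j]$.

**Lemma 1.** Let $\Omega$ be a compact set of regular parameters. Consider two sets of signals with the same $y$ and with defects $\nu,\nu'$ for $\theta,\theta'\in\Omega$. Put $\mathcal D=\|\nu\|_k+\|\nu'\|_k+|x_0|+|x_0'|$. If $g(\{\theta,\theta'\})\le g<\infty$, then

$$
\|z-z'\|_k\le g\sqrt{2\|w\|_k^2+2\|w'\|_k^2}+c(1+g)\mathcal D. \tag{3}
$$

If $g_x(\Omega)<\infty$, then

$$
\|x-x'\|_{k+1}\le c\left(\|w\|_k+\|w'\|_k+\mathcal D\right). \tag{4}
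$$

The constants are uniform on $\Omega$.

*Proof.* Extend all signals by zero to negative times. This adds the defect $[x_0;0]$ at time $-1$. The pseudoinverse of the matrix in Assumption 1 is bounded on the unit circle, uniformly on $\Omega$. It therefore defines a bounded convolution on $\ell_2(\mathbb Z)$.

Applying this convolution to the defect gives a correction of $(x,w)$ of norm at most $c\mathcal D$. The corrected signals satisfy (1) at all times $j\le k$, with $y$ unchanged. We correct both sets of signals and shift time by $k$. The definition of the pair gain then gives (3), as well as (4) up to time $k$.

For time $k+1$, let $\chi=\det(I-qA)$. The corrected signals satisfy $\chi x=q\,\mathrm{adj}(I-qA)Bw$, and likewise for $\theta'$. Hence, $(\chi\chi'(x-x'))_{k+1}$ is a combination, with bounded coefficients, of finitely many values of $w,w'$ up to time $k$. Since $\chi\chi'$ has constant coefficient one, (4) follows. ∎

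### B. Optimality of the Pair Gain

**Theorem 1.**

i) For every set $\Sigma$, we have $g(\Sigma)\le\gamma(\Sigma)$.

ii) Let $\theta_0$ be regular and let $g_x$ be finite on a neighborhood of $\theta_0$. Let $\mathbb B_R$ be the closed ball of radius $R$ around $\theta_0$. Then there is a $c$ such that, for all sufficiently small $R>0$,
$$\gamma(\mathbb B_{R^4})\le g(\mathbb B_{2R})+cR .$$

iii) If $\Sigma$ is a compact set of regular parameters and $g_x$ is finite on a neighborhood of $\Sigma$, then $\gamma(\Sigma)<\infty$.

iv) Let $\Sigma_N$ shrink to a regular $\theta_{\rm tr}$. If $z=x$, or if $g_x$ is finite on a neighborhood of $\theta_{\rm tr}$, then
$$\lim_{N\to\infty}\gamma(\Sigma_N)=\lim_{N\to\infty}g(\Sigma_N)\in[0,\infty].$$

*Proof.* i) Start an estimator satisfying (2) at time $-t$ on two past trajectories with $y=y'$. It returns the same estimate for both. As $t\to\infty$, the initial states tend to zero, so $\|z-z'\|\le\gamma(\|w\|+\|w'\|)\le\gamma\sqrt{2\|w\|^2+2\|w'\|^2}$.

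ii) All constants $c$ in this part are independent of $R$. The estimator also produces state predictions, starting with $\hat x_0=0$. At time $k$, it knows $\hat x_0,\dots,\hat x_k$ and uses the model

$$
\begin{bmatrix}x_{j+1}\\ y_j\end{bmatrix}=M(\theta_0)\begin{bmatrix}x_j\\ w_j\end{bmatrix}+\dot M(\delta)\begin{bmatrix}\hat x_j\\ 0\end{bmatrix}+\nu_j,\qquad j=0,\dots,k. \tag{5}
$$

This model is linear in the unconstrained variable $u=(\delta,x_0,w,\nu)$. Define $s_j(u)=[z_j;Rx_{j+1}]$ and

$$
m_k^2=\min_{\theta\in\mathbb B_{R^4}}\sum_{j<k}|\hat x_{j+1}-A(\theta)\hat x_j|^2,
$$

$$
V_k(u)=\|w\|_k^2+R^{-2}\left(\|\nu\|_k^2+|x_0|^2\right)+R^{-4}m_k^2|\delta|^2 .
$$

First, we show that some $\Gamma=g(\mathbb B_{2R})+cR$ satisfies

$$
y(u)=0\text{ on }[0,k]\quad\Longrightarrow\quad\|s(u)\|_k^2\le\Gamma^2V_k(u), \tag{6}
$$

whatever the predictions are. Let $\theta_*$ attain $m_k$. Put $\xi_j=\hat x_j$ for $j\le k$ and $\xi_{k+1}=A(\theta_*)\hat x_k$. Write $\delta=ae$ with $a=|\delta|/R$ and $|e|=R$. For the plants $\theta_\pm=\theta_*\pm e\in\mathbb B_{2R}$, consider

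$$
x^\pm=a\xi\pm x,\qquad w^\pm=\pm w,\qquad y^\pm=aC(\theta_*)\xi .
$$

By (5), their defects are

$$
a\begin{bmatrix}\xi_{j+1}-A(\theta_*)\xi_j\\ 0\end{bmatrix}\pm\left(\nu_j-\dot M(\theta_\pm-\theta_0)\begin{bmatrix}x_j\\ w_j\end{bmatrix}\right).
$$

Each of $am_k$, $\|\nu\|_k$ and $|x_0|$ is at most $R\sqrt{V_k}$. Hence, $\mathcal D\le cR(\sqrt{V_k}+\|x\|_k)$ in Lemma 1. Now (4) gives $\|x\|_{k+1}\le c\sqrt{V_k}+cR\|x\|_k$, so $\|x\|_{k+1}\le c\sqrt{V_k}$ for small $R$. Then (3) gives $\|z\|_k\le g(\mathbb B_{2R})\|w\|_k+cR\sqrt{V_k}$. This proves (6).

Next, we define the estimates. Let $\mathcal U_k$ be the affine space of all $u$ that reproduce the measured $y_0,\dots,y_k$. It is nonempty because $\nu$ is free. We maintain

$$
\|s(u)-\hat s\|_k^2\le\Gamma^2V_k(u)\qquad\text{for all }u\in\mathcal U_k. \tag{7}
$$

Suppose that (7) holds at time $k-1$, which is no condition for $k=0$. Since $m_k$ is nondecreasing, the quadratic function

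$$
J_k(u)=\Gamma^2V_k(u)-\|s(u)-\hat s\|_{k-1}^2
$$

is nonnegative on $\mathcal U_k$. It therefore has a minimizer $u_k$ there. Set $\hat s_k=[\hat z_k;R\hat x_{k+1}]=s_k(u_k)$. For $u\in\mathcal U_k$, the difference $v=u-u_k$ has zero output. Stationarity of $u_k$ and (6) give

$$
J_k(u)=J_k(u_k)+\Gamma^2V_k(v)-\|s(v)\|_{k-1}^2\ge|s_k(v)|^2=|s_k(u)-\hat s_k|^2 .
$$

This is (7) at time $k$.

Finally, a trajectory of a plant $\theta\in\mathbb B_{R^4}$ satisfies (5) with $\delta=\theta-\theta_0$ and $\nu_j=\dot M(\delta)[x_j-\hat x_j;w_j]$. Both $m_k$ and $R^{-4}\|\nu\|_k$ are at most $c(\|x-\hat x\|_k+\|w\|_k)$. Moreover, $\|x-\hat x\|_k\le|x_0|+\|s-\hat s\|_k/R$. Inserting these bounds in (7) yields

$$
(1-cR)\|s-\hat s\|_k\le\Gamma(1+cR^2)\|w\|_k+c|x_0|/R ,
$$

which proves ii).

iii) Choose a compact neighborhood $\Omega$ of $\Sigma$ that consists of regular parameters and has $g_x(\Omega)<\infty$. By ii), finitely many balls in $\Omega$, say $n_b$, cover $\Sigma$ and admit estimators with finite gain. We run these estimators in parallel.

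Call $\|w\|_k+|x_0|$ the cost of a trajectory. Let $h_k^i$ be the infimal cost of reproducing $y_0,\dots,y_k$ with a plant from ball $i$, and let $h_k=\min_ih^i_k$. These numbers are nondecreasing in $k$. If $h_k\in\{0,\infty\}$, we output zero. Otherwise, we put $\ell=\lceil\log_2h_k\rceil$ and use the estimate of the smallest index $i$ with $h_k^i\le2^\ell$. While $\ell$ is constant, this index can only increase.

Fix a true trajectory and a final time $t$. On the possibly empty initial interval $I_0$ where $h_k=0$, we have $y=0$. There we select the zero trajectory, with $z^0=0$. Split the rest of $[0,t]$ into consecutive maximal intervals $I_1,\dots,I_{\bar p}$ on which $(\ell,i)$ has a constant value $(\ell_p,i_p)$. Each level $\ell$ occurs at most $n_b$ times, so

$$
\textstyle\sum_{p\ge1}2^{\ell_p}\le4n_bh_t\le4n_b(\|w\|_t+|x_0|). \tag{8}
$$

Let $k_p$ be the end of $I_p$. For $p\ge1$, select a trajectory on $[0,k_p]$ from ball $i_p$ with the measured output and cost at most $2^{\ell_p+1}$. Denote its signal $z$ by $z^p$, and let $\bar z=z^p$ on $I_p$. The guarantees of the local estimators give $\|\bar z-\hat z\|_t\le c\sum_{p\ge1}2^{\ell_p}$. Moreover,

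$$
z-\bar z=(z-z^{\bar p})+\sum_{p<\bar p}(z^{p+1}-z^p)\mathbf 1_{[0,k_p]} .
$$

Each term compares two trajectories with the same output. By (3), $\|z-\bar z\|_t\le c(\|w\|_t+|x_0|+\sum_{p\ge1}2^{\ell_p})$. Together with (8), this proves iii).

iv) Take $\theta_0=\theta_{\rm tr}$. By monotonicity, the two limits equal $\inf_R\gamma(\mathbb B_R)$ and $\inf_Rg(\mathbb B_R)$. If $g_x$ is finite near $\theta_{\rm tr}$, they agree by i) and ii). Otherwise $z=x$, and both are infinite by i). ∎

The estimator in ii) is an extended $\mathcal H_\infty$ filter for the state and the parameter. The minimization of $J_k$ is the classical central estimate [14], and such filters were used for identification in [15]. The additional ingredient is the weight $m_k$, which measures how far the predictions are from a free motion of a plant. It turns every obstruction for the linear model (5) into a pair of actual plants, so no online excitation is needed. The rule in iii) is a variant of hysteresis switching [16].

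## III. Estimator Synthesis for Unknown Rows

We now compute the limit, without requiring that the whole state can be estimated. Throughout this section,

$$
M(\theta)=M_0+E\theta,\qquad E=[E_x;E_y],
$$

with an unstructured matrix $\theta$. The case $E=I$ is the setting of [1], and deleting columns of $I$ declares rows of $M$ to be known. Prior bounds on individual entries, as in [1], enter through $\Sigma_0$.

**Assumption 2.** The parameter $\theta$ is regular, $(C,A)$ is detectable, and $(A,E_x)$ is stabilizable.

The last condition excludes poles on or outside the unit circle that are fixed by the structure.

Fix $\theta$ with $(C,A)$ detectable. Any other plant $\theta+\Delta$ is the plant $\theta$ with the additional input $\eta=\Delta[x;w]$, which enters through $E$. Choose $L$ such that $A-LC$ is Schur, and run the observer

$$
\hat x_{k+1}=A\hat x_k+Lr_k,\qquad r_k=y_k-C\hat x_k,\qquad\hat x_0=0 .
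$$

Let $\Phi=q(I-q(A-LC))^{-1}$, $B_L=B-LD$ and $E_L=E_x-LE_y$. Up to exponentially decaying terms that are linear in $x_0$ and independent of $\Delta$,

$$
\begin{bmatrix}z-C_z\hat x\\ r\end{bmatrix}=\begin{bmatrix}H_w&H_\eta\\ G_w&G_\eta\end{bmatrix}\begin{bmatrix}w\\ \eta\end{bmatrix},\qquad
\begin{bmatrix}H_w&H_\eta\\ G_w&G_\eta\end{bmatrix}=\begin{bmatrix}C_z\\ C\end{bmatrix}\Phi\begin{bmatrix}B_L&E_L\end{bmatrix}+\begin{bmatrix}D_z&0\\ D&E_y\end{bmatrix}.
$$

Regularity means that $G_w$ has full row rank on the unit circle. Apart from the decaying terms, the estimator $\hat z=C_z\hat x+Qr$ has the error

$$
T(Q)w+(H_\eta-QG_\eta)\eta,\qquad T(Q)=H_w-QG_w. \tag{9}
$$

By the Hermite form over $\mathcal{RH}_\infty$ [17], some $U$ with $U,U^{-1}\in\mathcal{RH}_\infty$ gives $UG_\eta=[G_1;0]$, where $G_1$ has full normal row rank. We feed $Ur$ to $Q$ in place of $r$ and keep the notation. Thus $G_\eta=[G_1;0]$ and $Q=[Q_1,Q_2]$.

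A *decoupler* is a real rational $K$ with $KG_\eta=H_\eta$. It describes an unknown-input observer [18] that may be unstable or noncausal. If decouplers exist, they are the matrices $[K_1,K_2]$ with a unique $K_1$ and an arbitrary $K_2$.

The *critical points* are the zeros of $\chi_\theta=\det(I-qA)$ in $|q|\le1$, that is, the reciprocals of the eigenvalues with $|\lambda|\ge1$. We say that $Q$ *interpolates* at a critical point if decouplers exist and $Q_1-K_1$ vanishes there at least to the same order as $\chi_\theta$. With $Q$ ranging over $\mathcal{RH}_\infty$, define

$$
\begin{aligned}
\gamma_{\rm mod}&=\inf\|T(Q)\|_\infty,\\
\gamma_{\rm int}&=\inf\{\|T(Q)\|_\infty\mid Q\text{ interpolates at all critical points}\},\\
\gamma_{\rm uio}&=\inf\{\|T(Q)\|_\infty\mid Q\text{ is a decoupler}\}.
\end{aligned}
$$

The first value is the model-based optimum. We have $\gamma_{\rm mod}\le\gamma_{\rm int}\le\gamma_{\rm uio}$, and $\gamma_{\rm int}=\gamma_{\rm mod}$ if $A$ is Schur.

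**Theorem 2.** Let $\theta=\theta_{\rm tr}$ satisfy Assumption 2.

i) If $\theta_{\rm tr}$ is interior to $\Sigma$, then $\gamma_{\rm int}\le g(\Sigma)\le\gamma(\Sigma)$.

ii) If $\Sigma_N$ shrinks to $\theta_{\rm tr}$, then $\gamma(\Sigma_N)\to\gamma_{\rm int}\in[0,\infty]$.

If $Q^0$ is one interpolating matrix, all others are $Q^0+\tilde Q\,\mathrm{diag}(\chi_\theta I,I)$ with $\tilde Q\in\mathcal{RH}_\infty$. Hence, $\gamma_{\rm int}$ is the value of a standard $\mathcal H_\infty$ problem and can be computed by a semidefinite program [19]. The next two subsections prove the theorem.

### A. Lower Bound

A *mode set* is a finite set $\Lambda\subset\{|\lambda|>1\}$, closed under conjugation, such that each $G_1(1/\lambda)$ has full row rank. We consider the property

$$
G_ww+G_\eta\eta=0\quad\Longrightarrow\quad\|H_ww+H_\eta\eta\|\le\gamma\|w\| \tag{10}
$$

for all $w\in\ell_2^-$ and all real signals $\eta_k=\sum_{\lambda\in\Lambda}\eta_\lambda\lambda^k$, $k\le0$.

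**Lemma 2.** If $\theta$ is regular and (10) holds for a mode set $\Lambda$, then some $Q\in\mathcal H_\infty$ satisfies $\|T(Q)\|_\infty\le\gamma$ and $(H_\eta-QG_\eta)(1/\lambda)=0$ for all $\lambda\in\Lambda$.

*Proof.* We use the following consequence of the commutant lifting theorem [20]. If $H,G\in\mathcal{RH}_\infty$ and $G$ has full row rank on the unit circle, then

$$
\min_{X\in\mathcal H_\infty}\|H-XG\|_\infty=\sup\{\|Hw\|\mid w\in\ell_2^-,\ Gw=0,\ \|w\|\le1\}. \tag{11}
$$

After time reversal, the right side is the norm of multiplication by $H^\top$ on $\mathcal H_2$, followed by projection onto $\mathcal H_2\ominus G^\top\mathcal H_2$. This is the usual form of the result.

Taking $w=0$ in (10) gives $\ker G_\eta(1/\lambda)\subset\ker H_\eta(1/\lambda)$. Hence, some real polynomial matrix $Q^0$ satisfies the required equalities. Let $\pi=\prod_{\lambda\in\Lambda}(1-\lambda q)$ and $G=\mathrm{diag}(\pi I,I)G_w$.

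If $Gw=0$, the first block of $G_ww$ is a combination of the signals $\lambda^k$, and the second block is zero. Since each $G_1(1/\lambda)$ is onto, $G_ww=-G_\eta\eta$ for some $\eta$ as in (10). Then $T(Q^0)w=H_ww+H_\eta\eta$ has norm at most $\gamma\|w\|$. Apply (11) with $H=T(Q^0)$ and put $Q=Q^0+X\,\mathrm{diag}(\pi I,I)$. ∎

**Lemma 3.** Let $(A,E_x)$ be stabilizable and let $\mathcal F\subset\mathbb C$ be finite. There are arbitrarily small real $\Delta_x$ such that $A+E_x\Delta_x$ keeps the eigenvalues of $A$ in the open unit disc, while its other eigenvalues are simple, have modulus greater than one, and avoid $\mathcal F$.

*Proof.* We use deflation as in [21]. Take an eigenvalue $\lambda$ with $|\lambda|\ge1$. Let $W$ be a real left eigenvector if $\lambda$ is real. Otherwise, let its two rows be the real and imaginary parts of a left eigenvector. Then $WA=A_\lambda W$, and stabilizability gives a vector $f$ with $b=WE_xf\ne0$. The pair $(A_\lambda,b)$ is controllable.

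The choice $\Delta_x=f\kappa W$ replaces the eigenvalues of $A_\lambda$ by those of $A_\lambda+b\kappa$ and keeps all others. A small $\kappa$ places them at any nearby real point or conjugate pair, respectively. Feedback preserves stabilizability, so we can repeat this for the remaining eigenvalues. ∎

The next lemma shows that a critical point on the unit circle costs only a pointwise condition.

**Lemma 4.** Let $\bar Q\in\mathcal H_\infty$ satisfy $\|T(\bar Q)\|_\infty\le\gamma$ and interpolate at the critical points in $|q|<1$. Suppose that, at each critical point $\mu$ on the unit circle, $K_1$ exists and is analytic, and some matrix $Z_\mu=[K_1(\mu),\ast]$ satisfies $|H_w(\mu)-Z_\mu G_w(\mu)|\le\gamma$. Then $\gamma_{\rm int}\le\gamma$.

*Proof.* Fix $\epsilon>0$. As $t\uparrow1$, the matrices $H_w(tq)$ and $G_w(tq)$ converge uniformly, and $\bar Q(tq)$ converges locally uniformly in the open disc. We truncate the Taylor series of $\bar Q(tq)$ and add a small Hermite interpolation polynomial. This gives a polynomial $Q'$ that interpolates at the interior critical points and has $\|T(Q')\|_\infty\le\gamma+\epsilon$.

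After averaging $Z_\mu$ with $\overline{Z_{\bar\mu}}$, choose a real polynomial $Q''$ that interpolates at all critical points and has $Q''(\mu)=Z_\mu$. Then $|T(Q'')|\le\gamma+\epsilon$ on a neighborhood $\mathcal V$ of the critical points on the circle.

Consider the product $\prod_\mu((1-\bar\mu q)/2)^\alpha$ over these points. It is continuous on the closed disc, analytic inside, bounded by one, and zero at each $\mu$. As $\alpha\downarrow0$, its argument tends to zero uniformly, and the product tends to one uniformly outside $\mathcal V$. Approximate it uniformly by a real polynomial that still vanishes at each $\mu$, and let $\phi$ be the $n$-th power of this polynomial. On the circle, we can thus achieve

$$
|\phi|+|1-\phi|\le1+\epsilon\ \text{ everywhere},\qquad|1-\phi|\,\|T(Q'')\|_\infty\le\epsilon\ \text{ outside }\mathcal V .
$$

Now $Q=\phi Q'+(1-\phi)Q''$ interpolates at all critical points, and $\|T(Q)\|_\infty\le(1+\epsilon)(\gamma+\epsilon)+\epsilon$. ∎

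*Proof of Theorem 2 i).* By Theorem 1 i), it suffices to show $\gamma_{\rm int}\le\gamma$ when $\gamma=g(\Sigma)$ is finite.

First, we prove (10) for every mode set that consists of eigenvalues of $A$. Let $G_ww+G_\eta\eta=0$. Then $x=\Phi(B_Lw+E_L\eta)$ satisfies

$$
[x_{k+1};0]=M(\theta)[x_k;w_k]+E\eta_k,\qquad z=H_ww+H_\eta\eta. \tag{12}
$$

Choose eigenvectors $v_\lambda$ with $v_{\bar\lambda}=\bar v_\lambda$, and let $\xi_k=\sum_{\lambda\in\Lambda}v_\lambda\lambda^k$. These eigenvectors are linearly independent, so $\eta=\Delta[\xi;0]$ for a real $\Delta$. For the plants $\theta\pm t\Delta$, the signals

$$
x^\pm=\xi/t\pm x,\qquad w^\pm=\pm w,\qquad y^\pm=C\xi/t
$$

have the defect $-tE\Delta[x;w]$. For small $t$, apply (3) on a window ending at time zero. Let its start tend to $-\infty$, and then let $t\to0$. This gives (10).

Next, Lemma 3 provides parameters $\theta_j=\theta+[\Delta_j,0]\to\theta$. We let their sets $\Lambda_j$ of unstable eigenvalues avoid the spectrum of $A$ and the finitely many $\lambda$ at which $G_1(1/\lambda)$ loses rank. For large $j$, the parameter $\theta_j$ is regular and interior to $\Sigma$, and the same $L$ is stabilizing. Its transfer matrices converge in $\mathcal H_\infty$ to those of $\theta$, and

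$$
[H^j_\eta;G^j_\eta]=[H_\eta;G_\eta](I-\Delta_j\Phi E_L)^{-1}.
$$

Thus, the same $U$ can be used, and $\Lambda_j$ is a mode set for $\theta_j$. The first step and Lemma 2, both applied at $\theta_j$, give $Q^j\in\mathcal H_\infty$ with

$$
\|H_w^j-Q^jG_w^j\|_\infty\le\gamma,\qquad H_\eta(1/\lambda)=Q_1^j(1/\lambda)G_1(1/\lambda)\quad\text{for }\lambda\in\Lambda_j. \tag{13}
$$

By regularity, the $Q^j$ are uniformly bounded. By Montel's theorem, a subsequence converges locally uniformly to some $\bar Q$ with $\|T(\bar Q)\|_\infty\le\gamma$. If there are no critical points, Lemma 4 finishes the proof.

Otherwise, the points $1/\lambda$ in (13) approach the critical points without reaching them, so there are infinitely many. Let $G_1^\sharp$ be a rational right inverse of $G_1$. By (13), $H_\eta(I-G_1^\sharp G_1)$ has infinitely many zeros and thus vanishes identically. Hence, $K_1=H_\eta G_1^\sharp$ exists. It agrees with $Q^j_1$ at the points in (13), because $G_1$ has full row rank there. These values are bounded, so $K_1$ has no pole at a critical point.

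A critical point of order $\sigma$ is the limit of $\sigma$ distinct points from (13). If it lies in the open disc, Hurwitz's theorem shows that $\bar Q$ interpolates there. If it lies on the circle, a limit point of the corresponding values $Q^j(1/\lambda)$ serves as $Z_\mu$. Lemma 4 gives $\gamma_{\rm int}\le\gamma$. ∎

### B. Matching Estimator

The estimator blocks the model error at the poles of the plant, in the spirit of the internal model principle [22]. Since these poles are unknown, it fits the characteristic polynomial online.

**Lemma 5.** Suppose that decouplers exist. Let $d$ be a real polynomial of least degree with $d\ne0$ and $dK_1\in\mathcal{RH}_\infty$. Let $\Omega\ni\theta$ be compact, and suppose that every plant $\theta'\in\Omega$ is detectable and has $\chi_{\theta'}$ coprime to $d$. If $Q\in\mathcal{RH}_\infty$ interpolates at all critical points, then there is a $c$ such that every nonempty compact $\Sigma\subset\Omega$ satisfies

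$$
\gamma(\Sigma)\le\|T(Q)\|_\infty+c\epsilon,\qquad\epsilon=\max_{\theta'\in\Sigma}|\theta'-\theta| .
$$

*Proof.* By the interpolation conditions, the matrices

$$
S=d\,[K_1-Q_1,\,0]/\chi_\theta,\qquad P=(H_\eta-QG_\eta)/\chi_\theta
$$

lie in $\mathcal{RH}_\infty$. They satisfy $SG_\eta=dP$.

For $\chi=\chi_{\theta'}$ with $\theta'\in\Omega$, solve $p\,d+p'\chi=1$ with $\deg p<n$ and $\deg p'<\deg d$. This linear system is nonsingular, so its solution is bounded on $\Omega$. Put $a_\chi=(\chi_\theta-\chi)p$ and $b_\chi=1+(\chi_\theta-\chi)p'$. Then $a_\chi d+b_\chi\chi=\chi_\theta$, and $Q_\chi=Q+a_\chi S$ satisfies

$$
T(Q_\chi)=T(Q)-a_\chi SG_w,\qquad H_\eta-Q_\chi G_\eta=b_\chi P\chi. \tag{14}
$$

For $\theta'\in\Sigma$, the coefficients of $a_\chi$ are at most $c\epsilon$.

By compactness, finitely many observer gains $L'$ stabilize all plants in $\Omega$ with a uniform exponential rate. Choose $\rho<1$ larger than this rate and the decay rates of all stable filters above. Let $|f|_{k,\rho}^2=\sum_{j=0}^k\rho^{2(k-j)}|f_j|^2$. Each of these filters $F$ obeys $|Ff|_{k,\rho}\le(\sum_i\rho^{-i}|F_i|)\,|f|_{k,\rho}\le c|f|_{k,\rho}$. At time $k$, the estimator computes

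$$
\hat\chi\in\arg\min\{|\chi y|_{k,\rho}\mid\chi=\chi_{\theta'},\ \theta'\in\Sigma\},\qquad\hat z_k=C_z\hat x_k+(Q_{\hat\chi}r)_k .
$$

Let the true plant be $\theta'\in\Sigma$. Let $\iota$ be the unit pulse and $\omega_k=|w|_{k,\rho}+\rho^k|x_0|$. By Cramer's rule, $\chi_{\theta'}y$ is a polynomial filter applied to $(w,x_0\iota)$. Thus, $|\hat\chi y|_{k,\rho}\le|\chi_{\theta'}y|_{k,\rho}\le c\omega_k$. Multiplying

$$
x=(I-q(A'-L'C'))^{-1}\big(x_0\iota+qL'y+q(B'-L'D')w\big)
$$

by the fixed scalar polynomial $\hat\chi$ gives $|\hat\chi x|_{k,\rho}\le c\omega_k$. Hence, $|\hat\chi\eta|_{k,\rho}\le c\epsilon\omega_k$. Now (9) and (14) imply

$$
|z_k-\hat z_k-(T(Q)w)_k|\le c\epsilon|w|_{k,\rho}+c\rho^k|x_0| .
$$

Since $\sum_{j\le k}|w|^2_{j,\rho}\le\|w\|_k^2/(1-\rho^2)$, the claim follows. ∎

*Proof of Theorem 2 ii).* By i), we may assume $\gamma_{\rm int}<\infty$, and it suffices to show $\limsup\gamma(\Sigma_N)\le\|T(Q)\|_\infty$ for each interpolating $Q$. If $A$ is Schur, then $\|\eta\|_k\le c|\Delta|(\|w\|_k+|x_0|)$ for small $\Delta$, and (9) gives the claim. Otherwise, $K_1$ exists and $d$ is coprime to $\chi_\theta$. Then Lemma 5 applies on small balls around $\theta$. ∎

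These results also give a test for a fixed data set. In the coordinates before multiplication by $U$, the substitution $F_2=(C_z-KC)\Phi$, $F_1=K+F_2L$ maps the decouplers bijectively to the rational solutions of

$$
[C_z,\ 0]=F_1[C,\ E_y]+F_2[q^{-1}I-A,\ -E_x]. \tag{15}
$$

The substitution and its inverse $K=F_1-F_2L$ preserve analyticity at points of the closed disc. Changing $\theta$ multiplies (15) from the right by a matrix $\begin{bmatrix}I&0\\ \Delta_x&I\end{bmatrix}$, so the solutions do not depend on $\theta$.

Let $\mathcal O$ be the set of all $\lambda$ with $|\lambda|\ge1$ for which (15) has no solution that is analytic at $1/\lambda$. This set is known before the experiment. It is finite if (15) is solvable, and it is all of $\{|\lambda|\ge1\}$ otherwise.

**Corollary 1.** Let $\Sigma$ be a compact set of detectable plants. If none of them has an eigenvalue in $\mathcal O$, then $\gamma(\Sigma)<\infty$. If an interior point of $\Sigma$ satisfies Assumption 2 and has an eigenvalue in $\mathcal O$, then $\gamma(\Sigma)=\infty$.

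*Proof.* The second claim is Theorem 2 i). For the first, suppose that (15) is unsolvable. Then all plants in $\Sigma$ are Schur, and $\hat z=0$ has finite gain. If (15) is solvable, pick $\theta\in\Sigma$, obtain $Q$ by Hermite interpolation, and apply Lemma 5 with $\Omega=\Sigma$. ∎

For $E=I$, equation (15) forces $F_1=0$, $F_2=0$ and $C_z=0$. Thus, in the setting of [1] with $C_z\ne0$, one regular, detectable, non-Schur plant in the interior of $\Sigma$ rules out every causal estimator. Exact structural knowledge is then necessary.

### C. Comparison with Linear Estimators

Treating parameter errors as unknown inputs is a classical sufficient design [23]. For plants that are not Schur, no linear estimator does better.

**Theorem 3.** Let $\theta$ be interior to $\Sigma$ and satisfy Assumption 2, and suppose that $A$ is not Schur. Then $\gamma_{\rm lin}(\Sigma)=\gamma_{\rm uio}$. In particular, $\gamma_{\rm lin}(\Sigma)$ does not change if $\Sigma$ is replaced by the whole parameter space.

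*Proof.* By (9), a decoupler $Q\in\mathcal{RH}_\infty$ has gain $\|T(Q)\|_\infty$ for all parameters. Conversely, let a linear estimator satisfy (2).

By Lemma 3, some interior plant has an eigenvalue $\lambda_*$ with $|\lambda_*|>1$. Applying Lemma 3 repeatedly at this plant gives distinct $\lambda_i\to\lambda_*$, each an eigenvalue of an interior plant. We may assume that they avoid the spectrum of $A$ and that each $\Lambda_j=\{\lambda_1,\bar\lambda_1,\dots,\lambda_j,\bar\lambda_j\}$ is a mode set.

For $\lambda\in\Lambda_j$, let $\mathcal S_\lambda=\{(v,\eta)\mid\lambda v=Av+E_x\eta\}$, taken real if $\lambda$ is real. If $v$ is an eigenvector for $\lambda$ of an interior plant $\theta+\Delta$, then $(v,\Delta[v;0])\in\mathcal S_\lambda$. Every nearby element of $\mathcal S_\lambda$ has the same form with a real $\Delta'$ close to $\Delta$. This holds because $v\neq0$ and, for nonreal $\lambda$, the real and imaginary parts of $v$ are independent. Hence, every element of $\mathcal S_\lambda$ is a difference of two such pairs from plants in $\Sigma$.

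Now take $w,\eta$ as in (10) for $\Lambda_j$, and $x,z$ as in (12). Let

$$
x^\eta_k=\sum_{\lambda\in\Lambda_j}(\lambda I-A)^{-1}E_x\eta_\lambda\lambda^k .
$$

By the previous paragraph, $x^\eta$ with the output $Cx^\eta+E_y\eta$ is a finite sum of unforced past trajectories of plants in $\Sigma$. Moreover, $(x-x^\eta,w)$ is a past trajectory of $\theta$ with the opposite output. The outputs of all these trajectories sum to zero. By linearity, so do the estimates, and the errors sum to $z$. Applying (2) to each trajectory, with the starting time tending to $-\infty$, proves (10).

Lemma 2 and Montel's theorem now give $\bar Q\in\mathcal H_\infty$ with $\|T(\bar Q)\|_\infty\le\gamma$ and $H_\eta=\bar QG_\eta$ at all points $1/\lambda_i$. By the identity theorem, this equality holds everywhere. Thus, $\bar Q_1=K_1$ is rational and bounded, and so it lies in $\mathcal{RH}_\infty$. Replacing $\bar Q_2$ by a Taylor polynomial of $\bar Q_2(tq)$, as in Lemma 4, gives $\gamma_{\rm uio}\le\gamma$. ∎

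For such plants, neither more data nor a lossless replacement of the S-lemma can improve the optimal guarantee of a linear estimator.

## IV. Examples

All values in this section are derived in closed form.

System 1 estimates a velocity from a position:

$$
x_{1,k+1}=x_{1,k}+x_{2,k},\qquad x_{2,k+1}=ax_{2,k}+w_k,\qquad y=x_1,\qquad z=x_2 .
$$

Only the row for $x_{2,k+1}$ is unknown. A deadbeat observer gives $G_w=G_\eta=q^2$ and $H_w=H_\eta=q+aq^2$. The only decoupler is $q^{-1}+a$, which is noncausal, so $\gamma_{\rm uio}=\infty$.

The achievable errors are $T=qf$ with $f(0)=1$, so $\gamma_{\rm mod}=1$. Interpolation requires $f$ to vanish at the critical points. By Lemma 4, the points on the circle cost nothing. For $|a|>1$, the Schwarz lemma gives $\|f\|_\infty\ge|a|$, with equality for $f=(1-aq)/(1-q/a)$. Hence, $\gamma_{\rm int}=\max(1,|a|)$.

System 2 is an integrator with two sensors:

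$$
x_{k+1}=x_k+w_{1,k},\qquad y_1=x+w_2,\qquad y_2=10x+w_3,\qquad z=x .
$$

Only the row for $y_1$ is known. The estimator $(y_1+10y_2)/101$ has gain $1/\sqrt{101}$. It is optimal for the known model, since every $T(Q)$ maps $[0;-1;-10]$ to $1$ at $q=1$.

By (15), the only decoupler corresponds to $\hat z=y_1$ and has $T=[0,-1,0]$. Every interpolating $Q$ gives this value of $T$ at $q=1$, so $\gamma_{\rm int}=\gamma_{\rm uio}=1$. No amount of calibration data makes the better sensor useful for the worst-case gain.

**Table I.** Optimal gains when $\Sigma_N$ shrinks to the true parameter.

| System | Known model | $\lim\gamma(\Sigma_N)$ | $\gamma_{\rm lin}(\Sigma_N)$, any $N$ |
|---|---|---|---|
| 1, $a=0.5$ | $1$ | $1$ | $\infty$ |
| 1, $a=2$ | $1$ | $2$ | $\infty$ |
| 2 | $1/\sqrt{101}$ | $1$ | $1$ |
| 2, all rows unknown | $1/\sqrt{101}$ | $\infty$ | $\infty$ |

System 3 has a shared scalar parameter and thus requires Theorem 1:

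$$
x_{k+1}=(2+\theta)x_k+w_{1,k},\qquad y=(1+\theta)x+w_2,\qquad z=x .
$$

Consider two past trajectories with equal outputs, and put $s=(1+\theta)x$. Then $s-s'=w_2'-w_2$. Subtracting the state equations for $s$ and $s'$ bounds $(\theta-\theta')s'$ on $k\le-1$ in terms of the disturbances. The state equation for $s'$ extends this bound to $k=0$. Since

$$
(1+\theta)(x-x')=s-s'-(\theta-\theta')x',
$$

the gain $g_x$ is finite on every compact set that avoids $\theta=-1$. By Theorem 1 iii), every such set admits a state estimator with finite gain, even if it contains unstable plants and the sensor is uncalibrated.

## V. Conclusion

For regular plants, pairs of consistent systems determine the limiting optimal gain of data-driven state estimation. For compact consistent sets, they also determine whether a finite gain exists, up to boundary cases. For unknown rows, under Assumption 2, the limit solves an interpolation problem, and linear estimators of non-Schur plants do no better than unknown-input observers.

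The lower bounds use states that are large compared with the disturbance, as the $\ell_2$-gain permits. They need not persist for bounded horizons or bounded states. We have not determined the exact gain for a general consistent set of fixed size. The case of an arbitrary affine structure in which $z$ can be estimated but the full state cannot also remains open.
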